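# Calmness of Linear Bilevel and Pricing Problems under Matrix and Cost Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimistic linear bilevel and pricing problems with a bounded shared-constraint set. Besides the right-hand sides, we perturb the cost vectors and an arbitrary prescribed set of rows of the constraint matrices. For linear bilevel problems without coupling constraints, we prove that the solution-set mapping is calm at the zero perturbation if and only if it is outer semicontinuous there. This requires no constraint qualification. If the prescribed rows satisfy Slater's condition, we characterize calmness by two conditions on the unperturbed problem, one being that its optimistic and pessimistic values agree. With coupling constraints, outer semicontinuity still implies calmness if the solution is unique. In general it does not, as we show by an example with Hölder exponent exactly 1/2. Under the same Slater condition, a pricing problem is calm if and only if its optimistic and pessimistic values agree, which is the case whenever zero prices are feasible.

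2020 *Mathematics Subject Classification.* 90C31, 90C26, 49J53.

*Key words and phrases.* Linear bilevel optimization, Pricing problems, Matrix perturbations, Calmness, Outer semicontinuity.

## 1. Introduction

In a bilevel problem, a leader optimizes while anticipating the optimal response of a follower; see Kleinert et al. (2021) for a survey. In applications, costs and technology coefficients are rarely known more accurately than demands and capacities. One therefore wants to know when small errors in any of the data cause only proportionally small errors in the solutions.

We first address this question for optimistic linear bilevel problems

$$
\begin{aligned}
\min_{x,y}\quad & F(x,y):=c^\top x+d^\top y\\
\text{s.t.}\quad & Ax+By\ge a,\\
& y\in T(x):=\arg\min_{y'}\{e^\top y' : Cx+Dy'\ge b\}.
\end{aligned}\tag{1}
$$

Throughout, the problem is feasible and the linear constraints of both levels together define a bounded set. We fix an arbitrary set $J$ of constraints, called the *uncertain rows*, and consider two types of perturbations $\varepsilon$.

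- **Type I** changes $a,b,c,d$ and the $x$-coefficients of the rows in $J$.
- **Type II** also changes $e$ and the $y$-coefficients of the rows in $J$. Zero rows of $B$ remain zero, so no coupling constraints are created.

If $J$ contains all rows, type II perturbs all data of the model. Smaller sets $J$ keep, e.g., the coefficients of flow conservation constraints exact. The solution-set mapping $\mathcal S$ is *calm* (at $0$) if there are $\kappa,\eta>0$ such that

$$
\operatorname{dist}(z,\mathcal S(0))\le\kappa\|\varepsilon\|\qquad\text{whenever }\|\varepsilon\|\le\eta\text{ and } z\in\mathcal S(\varepsilon).
$$

This property is also known as upper Lipschitz continuity.

Lefebvre et al. (2026, Theorem 3) prove calmness if there are no coupling constraints ($B=0$) and only $a$ and $b$ are perturbed. Our main result, Theorem 1, extends their theorem to both types above. For $B=0$, it shows that calmness is equivalent to outer semicontinuity, without any constraint qualification. Thus, solutions either jump or move at most linearly.

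Under Slater's condition (S) for the uncertain rows, the theorem also decides which case occurs. For type I, the mapping is always calm. Since (S) is void for $J=\emptyset$, this contains the result just cited. For type II, it is calm exactly if two conditions hold. Condition (P) says that the optimistic and pessimistic values agree. Condition (W) concerns leader decisions at which an uncertain row is active on the follower's whole feasible set: there, every non-optimal response must be strictly worse for the leader than the optimal value. Together, (S), (P), and (W) even give a linear error bound for nonlinear perturbations and inexact solutions.

With coupling constraints, the equivalence of calmness and outer semicontinuity survives if the solution is unique, but it fails in general. We also treat pricing problems (Labbé et al. 1998) of the form

$$
\begin{aligned}
\min_{x,y}\quad & F(x,y):=-x^\top y_1\\
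\text{s.t.}\quad & Ax\ge a,\\
& y=(y_1,y_2)\in T(x):=\arg\min_{y'}\{e^\top y'+x^\top y_1' : Dy'\ge b\}.
\end{aligned}\tag{2}
$$

Lefebvre et al. (2026, Theorem 10 and Example 9) prove calmness for right-hand side perturbations that do not tighten the upper level, and show that tightenings can destroy it. We allow arbitrary changes of $a$, $b$, $e$, and the uncertain rows of $A$ and $D$. Under (S), calmness is then equivalent to (P). Table 1 collects the main results.

TABLE 1. Results for feasible optimistic linear bilevel (LB) and pricing problems with a bounded shared-constraint set. Here, "osc" means outer semicontinuous at $0$.

| Problem class | Further assumptions | Result | Reference |
|---|---|---|---|
| LB, $B=0$, type I or II | none | calm ⇔ osc | Theorem 1(a) |
| LB, $B=0$, type I | (S) | calm | Theorem 1(b) |
| LB, $B=0$, type II | (S) | calm ⇔ (P) and (W) | Theorem 1(c) |
| LB, any $B$, type I or II | unique solution | calm ⇔ osc | Theorem 4 |
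| LB, $B\neq0$, type II | (S) | osc ⇏ calm | Example 6 |
| Pricing | (S) | calm ⇔ osc ⇔ (P) | Theorem 7 |

Several other results are related. For $B=0$ and right-hand side perturbations, Sugishita and Carvalho (2026) show that the bilevel-feasible set and the optimal value are Lipschitz continuous. Klatte (2025) shows that upper semicontinuity of the optimal value implies calmness for quadratic objectives over a feasible-set mapping that is polyhedral in the sense of Robinson (1981). This is the closest predecessor of our equivalences, and the KKT reformulation of a bilevel problem with fixed matrices has such a mapping. Matrix perturbations destroy polyhedrality, and Example 6 shows that the implication can then fail.

For single-level linear problems, perturbations of all data are studied by Robinson (1977) and Cánovas et al. (2016). Gfrerer and Klatte (2016) give sufficient conditions for Lipschitz and Hölder stability of disjunctive problems under constraint qualifications. Camacho (2026) expresses the upper Lipschitz modulus of an outer semicontinuous, locally compact mapping through local moduli, which may be infinite. Lignola and Morgan (1997) and Royset (2024) obtain qualitative stability of general bilevel problems by regularizing or lifting them, whereas we leave the problem unchanged.

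Section 2 fixes the notation and collects polyhedral tools. Linear bilevel problems without and with coupling constraints are treated in Sections 3 and 4, and pricing problems in Section 5. Section 6 lists open questions.

## 2. Preliminaries

Let $z=(x,y)$. The upper- and lower-level rows are indexed by disjoint sets $U$ and $L$, and row $i$ is written as $g_i(z)\ge0$ with $g_i$ affine. Rows outside $J\subseteq U\cup L$ are called *exact*; their right-hand sides may still change. We write $D_i$ for row $i$ of $D$, viewed as a column vector. The vector $\varepsilon$ lists all changes of the data, perturbed data carry the superscript $\varepsilon$, and norms are Euclidean. We set

$$
P_\varepsilon:=\{z: g_i^\varepsilon(z)\ge0,\ i\in U\cup L\},\qquad
\mathcal F_\varepsilon:=\{(x,y)\in P_\varepsilon: y\in T_\varepsilon(x)\},
$$

where $T_\varepsilon$ is the perturbed response mapping. Let $v(\varepsilon)$ be the optimal value, and let $\mathcal E$ be the set of perturbations of the type under consideration with $\mathcal F_\varepsilon\ne\emptyset$. For $I\subseteq U\cup L$, we define the face

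$$
P^I:=\{z\in P_0: g_i(z)=0,\ i\in I\}.
$$

The same notation is used for (2), where $B=0$ and $C=0$.

**Standing Assumption.** *The set $P_0$ is bounded and $\mathcal F_0\neq\emptyset$.*

Constants hidden in $O(\cdot)$ and in the phrase "small $\varepsilon$" depend only on the unperturbed problem and on $J$. For small $\varepsilon$, the sets $P_\varepsilon$ lie in a common ball. Otherwise, normalizing an unbounded sequence would give a non-zero recession direction of $P_0$. On any fixed ball, all constraint and objective functions change by $O(\|\varepsilon\|)$.

By linear programming duality, a point $z\in P_\varepsilon$ of Problem (1) belongs to $\mathcal F_\varepsilon$ if and only if

$$
e^\varepsilon\in\operatorname{cone}\{D_i^\varepsilon: i\in L,\ g_i^\varepsilon(z)=0\}.\tag{3}
$$

Hence, $\mathcal F_\varepsilon$ is a union of faces of $P_\varepsilon$. The set $\mathcal F_\varepsilon$ is closed for (2) as well, so $\mathcal S(\varepsilon)$ is non-empty and compact for small $\varepsilon\in\mathcal E$.

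The mapping $\mathcal S$ is *outer semicontinuous* (at $0$) if every limit of points $z_k\in\mathcal S(\varepsilon_k)$ with $\varepsilon_k\to0$ lies in $\mathcal S(0)$. This property follows from calmness. By boundedness, it implies $v(\varepsilon)\to v(0)$ as $\varepsilon\to0$ in $\mathcal E$.

If $B=0$, each non-empty fiber $\{y:(x,y)\in P_\varepsilon\}$ is the follower's entire feasible set. A small $\varepsilon$ then belongs to $\mathcal E$ if and only if $P_\varepsilon\ne\emptyset$. In this case, we let $X$ be the projection of $P_0$ onto the $x$-space and define the pessimistic value

$$
v^{\mathrm p}:=\inf_{x\in X}\ \max_{y\in T(x)}F(x,y)\ \ge\ v(0).
$$

The first two conditions from the introduction read as follows.

**(S)** There is $z^0\in P_0$ with $g_i(z^0)>0$ for all $i\in J$.

**(P)** $v^{\mathrm p}=v(0)$.

We use three classic facts. Part (a) is due to Hoffman (1952), part (b) holds because the set of feasible right-hand sides is closed, and part (c) can be found in Mangasarian and Shiau (1987).

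**Lemma 1.** *For every matrix $M$ and vector $p$, there is $H>0$ such that the following holds.*

(a) *If $Mw\ge r$ is consistent, a point that violates each inequality by at most $\delta$ is within distance $H\delta$ of a solution.*

(b) *For each $r$, there is $\delta>0$ such that $Mw\ge r$ is consistent if some point violates each inequality by at most $\delta$.*

(c) *If $\min\{p^\top w:Mw\ge r\}$ is solvable for $r=r_1$ and $r=r_2$, each solution for $r_1$ is within distance $H\|r_1-r_2\|$ of a solution for $r_2$.*

**Lemma 2.** *Let $\varepsilon$ be small and let $I$ be the set of active rows at $z\in P_\varepsilon$. Then, $P^I\neq\emptyset$ and*

$$
\operatorname{dist}(z,P^I)=O\big(\max_i|g_i^\varepsilon(z)-g_i(z)|\big)=O(\|\varepsilon\|).
$$

*Proof.* The maximum bounds the amount by which $z$ violates the system defining $P^I$. Apply Lemma 1(a) and (b) to these finitely many systems. □

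The converse estimate needs (S). It is a version of the stability theorem of Robinson (1975).

**Lemma 3.** *Suppose that (S) holds. If $\varepsilon$ is small and $P_\varepsilon\ne\emptyset$, then $\operatorname{dist}(z,P_\varepsilon)=O(\|\varepsilon\|)$ for all $z\in P_0$.*

*Proof.* Let $z_s:=(1-s)z+sz^0$ with $s\in[0,1]$. The perturbed exact rows form a consistent system with a fixed matrix. By Lemma 1(a), it has a solution $z'$ with $\|z'-z_s\|=O(\|\varepsilon\|)$. For $i\in J$, we have $g_i^\varepsilon(z')\ge s\,g_i(z^0)-O(\|\varepsilon\|)$. This is non-negative if $s$ is a sufficiently large constant multiple of $\|\varepsilon\|$. □

## 3. Linear Bilevel Problems without Coupling Constraints

We first reduce calmness to an upper estimate of the optimal value and then prove this estimate. Lemmas 4–7 are stated for arbitrary $B$ because they are needed again in Section 4.

### 3.1. An Error Bound

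Let $W$ be the set of all $(x,y)\in P_0$ for which some row $i\in J\cap L$ is active on the follower's entire feasible set at $x$. Our third condition is the following.

**(W)** Every $z\in W$ with $F(z)\le v(0)$ belongs to $\mathcal F_0$.

The set $W$ is a union of faces of $P_0$, namely

$$
W=\bigcup\big\{P^{\operatorname{supp}\mu}:\ \mu\in\mathbb R^L_{\ge0},\ D^\top\mu=0,\ J\cap\operatorname{supp}\mu\ne\emptyset\big\}.\tag{4}
$$

Indeed, for such a $\mu$, the function $\sum_j\mu_jg_j(x,\cdot)$ is constant. If $(x,y)\in P^{\operatorname{supp}\mu}$, the constant is zero, so all rows in $\operatorname{supp}\mu$ are active on the follower's feasible set. Conversely, let $(x,y)\in W$ with corresponding row $i$. Then, $y$ maximizes $g_i(x,\cdot)$ over the follower's feasible set. Duality gives $\nu\ge0$, supported on active rows, with $D^\top\nu=-D_i$. Adding $1$ to $\nu_i$ yields $\mu$.

We set $\mathcal F^+:=\mathcal F_0$ for type I and $\mathcal F^+:=\mathcal F_0\cup W$ for type II. For $L\subseteq J$, the latter is the set of points in $P_0$ that satisfy the follower's Fritz John conditions; cf. Allende and Still (2013).

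**Lemma 4.** *If $\varepsilon$ is small and $I$ is the set of active rows at $z\in\mathcal F_\varepsilon$, then $P^I\subseteq\mathcal F^+$.*

*Proof.* For type I, this follows from (3). For type II, since there are finitely many index sets, it suffices to consider a set $I$ that occurs along a sequence $\varepsilon_k\to0$. Let $\lambda^k\ge0$ be the coefficients in (3) and put $\sigma_k:=1+\sum_{i\in J\cap L}\lambda_i^k$. Then,

$$
\frac1{\sigma_k}\Big(e^{\varepsilon_k}-\sum_{i\in J\cap L}\lambda^k_iD_i^{\varepsilon_k}\Big)\in\operatorname{cone}\{D_i:i\in (I\cap L)\setminus J\}.
$$

This cone is closed. Passing to the limit along a subsequence, we obtain $\mu_0\ge0$ and $\mu\ge0$, supported on $I\cap L$, with

$$
\mu_0e=D^\top\mu,\qquad \mu_0+\sum_{i\in J\cap L}\mu_i=1.
$$

If $\mu_0>0$, then $P^I\subseteq\mathcal F_0$ by (3). Otherwise, $P^I\subseteq W$ by (4). □

**Lemma 5.** *Consider type I, or type II under (W). For small $\varepsilon$ and all $z\in\mathcal F_\varepsilon$,*

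$$
\operatorname{dist}(z,\mathcal S(0))=O\big(\|\varepsilon\|+\max\{0,F(z)-v(0)\}\big).\tag{5}
$$

*In particular, $\mathcal S$ is calm if*

$$
v(\varepsilon)\le v(0)+O(\|\varepsilon\|)\qquad\text{for small }\varepsilon\in\mathcal E.\tag{6}
$$

*Proof.* Let $I$ be the active set at $z$. By Lemma 4 and the hypothesis, all solutions $z'$ of the linear system $z'\in P^I$, $F(z')\le v(0)$ lie in $\mathcal S(0)$. The violation of this system at $z$ is bounded by the right-hand side of (5). If the violation is below the threshold from Lemma 1(b), then (5) follows from Lemma 1(a). Otherwise, it follows from the uniform boundedness of $P_\varepsilon$. Finally, $F(z)\le v(\varepsilon)+O(\|\varepsilon\|)$ holds for $z\in\mathcal S(\varepsilon)$. □

Condition (W) is also necessary. To see this, we have to make a point of $W\setminus\mathcal F_0$ not just feasible but globally optimal.

**Lemma 6.** *If $\mathcal S$ is outer semicontinuous for type II, then (W) holds.*

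*Proof.* Suppose that (W) fails. Let $v^+$ be the minimum of $F$ over $\mathcal F^+$. The set of minimizers is a union of faces of $P_0$ and is not contained in $\mathcal F_0$. Among the faces of $P_0$ that consist of minimizers and are not contained in $\mathcal F_0$, choose $\Phi$ of smallest dimension. A face containing a relative interior point of $\Phi$ contains $\Phi$. Hence, $\Phi\subseteq P^{\operatorname{supp}\mu}$ for some $\mu$ as in (4). Fix $i\in J$ with $\mu_i>0$.

We claim that $e^\top y$ is an affine function of $x$ on $\Phi$. If not, some direction $(0,w)$ with $e^\top w>0$ is parallel to $\Phi$. Following it from a relative interior point, we reach a proper face of $\Phi$ at a point that is not optimal for the follower. This contradicts the choice of $\Phi$. Thus, there is an affine function $\alpha$ such that $\psi(x,y):=e^\top y-\alpha(x)$ vanishes on $\Phi$.

For small $\tau>0$, let $\varepsilon$ be the perturbation that replaces $g_i$ by $g_i+\tau\psi$. It changes no slack on $\Phi$, and $(D^\varepsilon)^\top\mu=\tau\mu_ie$. Therefore, $\Phi\subseteq\mathcal F_\varepsilon$ by (3).

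Let $I$ be the set of rows that vanish on $\Phi$ and put $h:=\sum_{j\in I}g_j^\varepsilon$. The equations $g_j=0$, $j\in I$, define the affine hull of $\Phi$, so $\psi$ is a linear combination of these $g_j$. With $K$ independent of $\tau$, we get

$$
|\psi|\le K\sum_{j\in I}|g_j|\le K(h+\tau|\psi|)\qquad\text{on }P_\varepsilon.
$$

Thus, $|\psi|\le2Kh$ on $P_\varepsilon$ for small $\tau$. By Lemmas 2 and 4, each $z\in\mathcal F_\varepsilon$ is within distance $O(\tau|\psi(z)|)$ of $\mathcal F^+$. Consequently, there is $K'$, independent of $\tau$, with

$$
F(z)+K'\tau h(z)\ge v^+\qquad\text{for all }z\in\mathcal F_\varepsilon,
$$

and equality holds on $\Phi$.

Now also replace $F$ by $F+K'\tau h$, dropping the constant term. The total perturbation has size $O(\tau)$, and all points of $\Phi$ are optimal for it. Letting $\tau\to0$ gives $\Phi\subseteq\mathcal S(0)\subseteq\mathcal F_0$, a contradiction. □

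### 3.2. Estimates of the Optimal Value

Under (S), the leader can imitate any unperturbed decision. The assumption on $D$ in the next lemma holds automatically for $B=0$ because $P_0$ is non-empty and bounded.

**Lemma 7.** *Suppose that (S) holds and that $Dy\ge0$ implies $y=0$. Let $\varepsilon$ be small with $P_\varepsilon\ne\emptyset$ and let $(x,y)\in\mathcal F_0$. Then, there is $(x',y')\in P_\varepsilon$ within distance $O(\|\varepsilon\|)$ of $(x,y)$ such that $T_\varepsilon(x')\ne\emptyset$ and*

(a) *$\operatorname{dist}(y'',T(x))=O(\|\varepsilon\|)$ for all $y''\in T_\varepsilon(x')$,*

(b) *$\operatorname{dist}(y,T_\varepsilon(x'))=O(\|\varepsilon\|)$ if $\varepsilon$ is of type I.*

*Proof.* Take $(x',y')$ from Lemma 3. The perturbed follower's feasible set at $x'$ contains $y'$ and is uniformly bounded by the assumption on $D$. Hence, $T_\varepsilon(x')\ne\emptyset$. Each $y''\in T_\varepsilon(x')$ is feasible and at least as good as $y'$ for the perturbed follower. Thus, it violates the system

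$$
Dw\ge b-Cx,\qquad e^\top w\le e^\top y
$$

by $O(\|\varepsilon\|)$. This system describes $T(x)$ and its matrix does not depend on $x$, so (a) follows from Lemma 1(a). Part (b) follows from Lemma 1(c). □

Without (S), the set $P_\varepsilon$ may be much smaller than $P_0$. We handle this case by shrinking it further. Call $\varepsilon$ *rigid* if the projection of $P_\varepsilon$ onto the $x$-space is a single point.

**Lemma 8.** *Let $B=0$ and let $\mathcal S$ be outer semicontinuous for the given type. Then, $\operatorname{dist}(z,\mathcal S(0))=O(\|\varepsilon\|)$ for all small rigid $\varepsilon$ of this type and all $z\in\mathcal S(\varepsilon)$.*

*Proof.* Let $I$ be the active set at $z$ and let $\bar z\in P^I$ be arbitrary. Define $\hat\varepsilon$ from $\varepsilon$ by changing only right-hand sides, so that

$$
g_i^{\hat\varepsilon}=g_i^\varepsilon-g_i^\varepsilon(\bar z)+g_i(\bar z)\qquad\text{for all }i.
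$$

Then, $\|\hat\varepsilon\|=O(\|\varepsilon\|)$, we have $\bar z\in P_{\hat\varepsilon}$, and all rows in $I$ are active at $\bar z$.

Let $\bar z+(u,w)\in P_{\hat\varepsilon}$. The linear parts of the perturbed rows in $I$ are non-negative at $(u,w)$, so $z+s(u,w)\in P_\varepsilon$ for sufficiently small $s>0$. Rigidity gives $u=0$, and $z\in\mathcal F_\varepsilon$ gives $(e^\varepsilon)^\top w\ge0$. If equality holds, then $z+s(0,w)\in\mathcal F_\varepsilon$, and the optimality of $z$ gives $(d^\varepsilon)^\top w\ge0$. These three facts show that $\bar z\in\mathcal S(\hat\varepsilon)$.

If $I$ occurs for arbitrarily small rigid perturbations, outer semicontinuity therefore yields $P^I\subseteq\mathcal S(0)$. There are finitely many index sets, so no other sets occur once $\varepsilon$ is small. The claim follows from Lemma 2. □

**Lemma 9.** *Let $B=0$ and suppose that (S) fails. For either type, outer semicontinuity of $\mathcal S$ implies (6).*

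*Proof.* By convexity, some row $i\in J$ vanishes on all of $P_0$. Let $\varepsilon\in\mathcal E$ be small and let $Q$ be the polyhedron defined by all perturbed rows except $i$. Since $P_\varepsilon$ is non-empty and compact, $g_i^\varepsilon$ attains its maximum $\beta\ge0$ over $Q$, and the maximizers form a polytope $\Phi\subseteq P_\varepsilon$. Lemma 2 gives $\beta=O(\|\varepsilon\|)$.

By Lemma 1(a), there is $\gamma>0$, depending on $\varepsilon$, with $\beta-g_i^\varepsilon(z)\ge\gamma\operatorname{dist}(z,\Phi)$ on $Q$. Let $\psi$ be affine with $\psi\le0$ on $\Phi$. Then, $\psi(z)\le\|\nabla\psi\|\operatorname{dist}(z,\Phi)$ for all $z$. For all sufficiently small $\tau>0$, we conclude that

$$
\{z\in Q: g_i^\varepsilon(z)-\beta+\tau\psi(z)\ge0\}=\{z\in\Phi:\psi(z)=0\}.\tag{7}
$$

First, consider type II with $i\in L$. We use (7) for $\varepsilon=0$, where $\beta=0$ and $\Phi=P_0$. Given a vertex $\bar z$ of $P_0$, choose $\psi$ so that the right-hand side of (7) is $\{\bar z\}$. Replacing $g_i$ by $g_i+\tau\psi$ makes $\bar z$ the only solution. Letting $\tau\to0$ gives $\bar z\in\mathcal S(0)$. Thus, $F=v(0)$ on $P_0$, and (6) follows from Lemma 2.

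In all other cases, let $\varepsilon\neq0$ and let $x'$ be a vertex of the projection of $\Phi$ onto the $x$-space. Choose $\psi$ to depend only on $x$, to vanish at $x'$, and to be negative on the rest of this projection. Replace $g_i^\varepsilon$ by $g_i^\varepsilon-\beta+\tau\psi$. For sufficiently small $\tau$, this gives a perturbation $\tilde\varepsilon$ of the same type with $\|\tilde\varepsilon\|=O(\|\varepsilon\|)$, which is rigid by (7). By Lemma 8, any $\tilde z=(x',\tilde y)\in\mathcal S(\tilde\varepsilon)$ satisfies

$$
\tilde z\in P_\varepsilon,\qquad F(\tilde z)\le v(0)+O(\|\varepsilon\|).
$$

If $i\in U$, the lower levels for $\varepsilon$ and $\tilde\varepsilon$ coincide, so $\tilde z\in\mathcal F_\varepsilon$. If $i\in L$, the type is I. The two lower-level problems at $x'$ then have matrix $D$ and objective $e$, and they differ by $\beta$ in one right-hand side. By Lemma 1(c), $\mathcal F_\varepsilon$ contains a point within distance $O(\beta)$ of $\tilde z$. In both cases, (6) follows. □

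### 3.3. Characterization of Calmness

We can now prove the main result.

**Theorem 1.** *Let the standing assumption hold, let $B=0$, and let $J$ be arbitrary.*

(a) *For either type, $\mathcal S$ is calm at $0$ if and only if it is outer semicontinuous at $0$.*

(b) *If (S) holds, $\mathcal S$ is calm at $0$ for type I.*

(c) *If (S) holds, $\mathcal S$ is calm at $0$ for type II if and only if (P) and (W) hold.*

*Proof.* Suppose first that (S) holds. Since $B=0$, the points $(x',y'')$ with $y''\in T_\varepsilon(x')$ from Lemma 7 belong to $\mathcal F_\varepsilon$. For type I, Lemma 7(b) applied to a point of $\mathcal S(0)$ gives (6), so Lemma 5 proves (b).

For type II, Lemma 7(a) gives

$$
v(\varepsilon)\le\max_{y\in T(x)}F(x,y)+O(\|\varepsilon\|)
$$

uniformly in $x\in X$. Hence, $v(\varepsilon)\le v^{\mathrm p}+O(\|\varepsilon\|)$. By Lemma 5, conditions (P) and (W) imply calmness.

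Conversely, let $\mathcal S$ be outer semicontinuous for type II. Then, (W) holds by Lemma 6. To obtain (P), we use an idea of Molodtsov (1976) and replace $e$ by $e-\tau d$ with $\tau>0$. Let $x\in X$, let $y$ be a perturbed response, and let $y'\in T(x)$. Then,

$$
0\le e^\top(y-y')\le\tau d^\top(y-y').
$$

Thus, $F(x,y)\ge F(x,y')$, and the perturbed optimal value is at least $v^{\mathrm p}$. Letting $\tau\to0$ yields (P). This proves (c), and it proves (a) under (S).

If (S) fails, outer semicontinuity implies calmness by Lemmas 5, 6, and 9. □

If all rows are uncertain, (S) itself becomes part of the characterization.

**Corollary 1.** *Let $B=0$ and $J=U\cup L$, and consider type II. Conditions (S), (P), and (W) hold if and only if all small perturbations are solvable and $\mathcal S$ is calm at $0$.*

*Proof.* Under (S), we have $z^0\in P_\varepsilon$ for small $\varepsilon$. Conversely, if the problem stays feasible when all rows are tightened, then (S) holds. Now apply Theorem 1(c). □

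Condition (P) holds, e.g., if the follower's response is unique at one optimal leader decision. Condition (W) holds, e.g., if the follower has a Slater point for every $x\in X$. The next example shows that (W) does not follow from the other two conditions.

**Example 2** (Failure of (W)). *Consider*

$$
\min_{x,y}\ x-y_2\quad\text{s.t.}\quad x\le1,\quad y\in\arg\min_{y'}\{y_1'+y_2' : 0\le y_1'\le x,\ 0\le y_2'\le1\}
$$

*with all rows uncertain. Condition (S) holds. The response is always $y=0$, so (P) holds and $\mathcal S(0)=\{(0,0,0)\}$. However, $(0,0,1)\in W$ has value $-1$. If the row $y_1\le x$ is replaced by $y_1\le x-\tau(1-y_2)$ with $\tau>0$, the decision $x=0$ forces $y=(0,1)$. The solution thus jumps to $(0,0,1)$.*

### 3.4. Nonlinear Perturbations and Inexact Solutions

Nonlinear lower-level problems can be extremely sensitive to tolerances (Beck et al. 2023). Near a linear problem satisfying (S), (P), and (W), a linear bound remains valid.

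**Theorem 3.** *Let the standing assumption, $B=0$, (S), (P), and (W) hold. Then, there are $\kappa,\eta>0$ with the following property. Let $0\le\delta\le t\le\eta$, and let $\tilde F,\tilde f,\tilde g_i$ be continuous functions that differ everywhere by at most $t$ from $F$, $e^\top y$, and $g_i$, respectively. Suppose that $\tilde g_i-g_i$ is constant for $i\notin J$ and that $\tilde g_i$ does not depend on $y$ for $i\in U$. Let $\tilde{\mathcal F}$ consist of all $(x,y)$ that satisfy all constraints $\tilde g_i\ge0$ and*

$$
\tilde f(x,y)\le\min_{y'}\{\tilde f(x,y'):\tilde g_i(x,y')\ge0,\ i\in L\}+\delta.
$$

*Then, every $z\in\tilde{\mathcal F}$ with $\tilde F(z)\le\inf_{\tilde{\mathcal F}}\tilde F+t$ satisfies $\operatorname{dist}(z,\mathcal S(0))\le\kappa t$.*

*Proof.* Let $z=(x,y)$ be such a point. The proofs of Lemmas 3 and 7(a) only use that all functions change by $O(t)$, that exact rows change by constants, and that the follower's minimum is attained. They therefore apply here. As in Theorem 1, they give $F(z)\le v^{\mathrm p}+O(t)=v(0)+O(t)$.

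Put $\beta_i:=t$ for $i\in J\cap L$ and $\beta_i:=g_i-\tilde g_i$ for $i\in L\setminus J$. Consider the linear problem

$$
\min_w\{e^\top w: g_i(x,w)\ge\beta_i,\ i\in L\},
$$

whose feasible points are feasible for the perturbed follower.

If this problem is feasible, it has a solution $w$ and a dual solution $\lambda$ that is a vertex of $\{\lambda\ge0:D^\top\lambda=e\}$. Then,

$$
\sum_{i\in L}\lambda_ig_i(z)=\lambda^\top\beta+e^\top(y-w)\le\lambda^\top\beta+3t.
$$

If it is infeasible, Farkas' lemma gives $\sum_{i\in L}\lambda_ig_i(z)<\lambda^\top\beta$ for one of finitely many fixed generators $\lambda$ of the cone $\{\lambda\ge0:D^\top\lambda=0\}$. The support of this $\lambda$ meets $J$ because $g_i(z)\ge\beta_i$ for $i\in L\setminus J$.

In both cases, $I:=\operatorname{supp}\lambda$ satisfies $P^I\subseteq\mathcal F_0\cup W$. Since $g_i(z)\ge-t$ for all $i$ and $\lambda$ comes from a fixed finite set, we have $|g_i(z)|=O(t)$ for $i\in I$. Thus, $z$ violates the system $z'\in P^I$, $F(z')\le v(0)$ by $O(t)$. By (W), its solutions lie in $\mathcal S(0)$, and Lemma 1(a) and (b) complete the proof. □

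## 4. Linear Bilevel Problems with Coupling Constraints

For $B\ne0$, solutions can already jump under right-hand side perturbations; see Lefebvre et al. (2026, Examples 4–6). We ask whether jumps are the only obstacle to calmness.

### 4.1. Unique Solutions or Unique Responses

For a unique solution, the answer is positive.

**Theorem 4.** *Let the standing assumption hold and let $\mathcal S(0)=\{\bar z\}$. For either type, $\mathcal S$ is calm at $0$ if and only if it is outer semicontinuous at $0$.*

*Proof.* Suppose that $\mathcal S$ is outer semicontinuous but not calm. Then, (5) holds by Lemmas 5 and 6. Moreover, there are $\varepsilon_k\to0$ and $z_k\in\mathcal S(\varepsilon_k)$ such that $\rho_k:=\|z_k-\bar z\|>0$ satisfies $\rho_k\to0$ and $\|\varepsilon_k\|=o(\rho_k)$.

Let $I$ be the active set at $\bar z$. Choose $\rho>0$ so that all other rows are positive on the closed ball of radius $\rho$ around $\bar z$, and put $K_k:=\rho/\rho_k$. Define $\hat\varepsilon_k$ from $\varepsilon_k$ by adding the constant $(K_k-1)g_i^{\varepsilon_k}(\bar z)$ to each row $i\in I$. Then, $\hat\varepsilon_k\to0$ and

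$$
g_i^{\hat\varepsilon_k}(\bar z+K_kh)=K_k\,g_i^{\varepsilon_k}(\bar z+h)\qquad\text{for all } i\in I\text{ and all }h.
$$

For large $k$, the other rows remain positive on the ball. Hence, (3) yields

$$
\bar z+h\in\mathcal F_{\varepsilon_k}\iff\bar z+K_kh\in\mathcal F_{\hat\varepsilon_k}\qquad\text{for }\|h\|\le\rho_k.
$$

Taking $h=z_k-\bar z$ shows that $\hat\varepsilon_k\in\mathcal E$. Let $\hat z_k\in\mathcal S(\hat\varepsilon_k)$. By outer semicontinuity, $\hat z_k\to\bar z$. For large $k$, the point $\bar z+(\hat z_k-\bar z)/K_k$ therefore lies in $\mathcal F_{\varepsilon_k}$, and its distance from $\bar z$ is $o(\rho_k)$. The optimality of $z_k$ gives $F(z_k)\le v(0)+o(\rho_k)$. Now, (5) gives $\rho_k=o(\rho_k)$, a contradiction. □

If the follower's responses are unique, there is an analogue of Corollary 1.

**Theorem 5.** *Let the standing assumption hold, let $J=U\cup L$, and consider type II. Suppose that $Dy\ge0$ implies $y=0$ and that no set $T(x)$ has more than one element. Then, all small perturbations are solvable and $\mathcal S$ is calm at $0$ if and only if (S), (W), and*

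$$
v(0)=\inf\{F(x,y):(x,y)\in\mathcal F_0,\ Ax+By>a\}\tag{8}
$$

*hold.*

*Proof.* For necessity, tightening all rows gives (S), tightening only the upper-level rows gives (8), and Lemma 6 gives (W).

For sufficiency, recall that $\mathcal F_0$ is a finite union of compact faces. By (8), one of them contains both a point $z^*\in\mathcal S(0)$ and a point $\hat z$ with $g_i(\hat z)>0$ for all $i\in U$. By (S), we have $P_\varepsilon\neq\emptyset$ for small $\varepsilon$. Apply Lemma 7(a) to $z_s:=(1-s)z^*+s\hat z\in\mathcal F_0$. Since responses are unique, we obtain $z'=(x',y'')$ with $y''\in T_\varepsilon(x')$ and $\|z'-z_s\|=O(\|\varepsilon\|)$, uniformly in $s\in[0,1]$.

For $i\in U$, we have $g_i^\varepsilon(z')\ge s\,g_i(\hat z)-O(\|\varepsilon\|)$. If $s$ is a large constant multiple of $\|\varepsilon\|$, then $z'\in\mathcal F_\varepsilon$ and $\|z'-z^*\|=O(\|\varepsilon\|)$. This proves solvability and (6), so Lemma 5 applies. □

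### 4.2. Outer Semicontinuity without Calmness

Theorem 1(a) does not extend to arbitrary coupling constraints, even if (S) holds and there is only one uncertain row.

**Example 6** (Square-Root Behavior). *Let $x,y\in\mathbb R^3$ and $h_j:=y_1-2jx_1+j^2$ for $j=0,\dots,4$. The follower solves*

$$
\min_y\ y_1+y_3\quad\text{s.t.}\quad h_0,\dots,h_4\ge0,\quad |y_2|\le1,\quad y_3\ge0,\quad y_3\ge0,
$$

*and $J$ consists of the second copy of $y_3\ge0$. The leader minimizes $x_3$ subject to*

$$
\begin{aligned}
&|x_1|\le5,\quad |x_2|\le2,\quad 0\le x_3\le2,\quad y_1\le30,\quad y_3\le1,\\
&x_3+4h_j\ge|x_2|\quad(j=0,\dots,3),\qquad x_3+4h_4\ge\max\{|y_2|,\,1-x_2\},
\end{aligned}
$$

*and*

$$
(-1)^jy_2+4h_j\ge0\qquad(j=0,\dots,3).\tag{9}
$$

*Absolute values and maxima abbreviate several linear rows. For type II, all small perturbations are solvable, and $\operatorname{dist}(z,\mathcal S(0))=O(\|\varepsilon\|^{1/2})$ for all $z\in\mathcal S(\varepsilon)$. The exponent $1/2$ cannot be increased. In particular, $\mathcal S$ is outer semicontinuous but not calm.*

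*Proof.* The origin is feasible, so $v(0)=0$. Moreover, (S) holds and $W=\emptyset$.

*Lower bound.* For small $\tau>0$, replace the uncertain row by $y_3\ge2\tau^2(y_2-\tau x_2)$, the follower's objective by $y_1+y_3-\tau^2y_2$, and the right-hand sides in (9) by $\tau^2$. This perturbation has size $O(\tau^2)$. Every response satisfies $y_2=\tau x_2$ and $h_j=0$ for some $j$. If $j\le3$, feasibility requires $|y_2|\ge\tau^2$ and hence $x_3\ge|x_2|\ge\tau$. If $j=4$, it requires $x_3\ge\max\{\tau|x_2|,1-x_2\}\ge\tau/2$. All feasible points thus have distance at least $\tau/2$ from $\mathcal S(0)$.

*Upper bound.* Let $t:=\|\varepsilon\|>0$ be small. By (5), it suffices to find a point of $\mathcal F_\varepsilon$ with $x_3=O(\sqrt t)$.

The perturbed follower chooses $y_3=\max\{\sigma,\psi(x,y_1)+\omega y_2\}$, where $\sigma$, $\omega$, and the coefficients of the affine function $\psi$ are $O(t)$. After eliminating $y_3$, the objective is strictly increasing in $y_1$. Hence, $y_1$ takes its smallest feasible value, which depends only on $x_1$. For $x_1=j\in\{0,\dots,4\}$, this gives

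$$
y_1=j^2+O(t),\qquad h_k=(j-k)^2+O(t)\quad(k=0,\dots,4).\tag{10}
$$

As a function of $y_2$, the objective is the maximum of two affine functions whose slopes do not depend on $(x,y_1)$. If one slope is positive and the other negative, let $\ell(x,y_1)$ be the point at which the two functions cross. Otherwise, the objective is monotone in $y_2$. We then set $\ell\equiv-2$ if both slopes are non-negative and $\ell\equiv2$ if not. In all cases, $\ell$ is affine, and its projection onto the perturbed interval for $y_2$ is optimal. We use this response below.

By (10), there is a constant $K\ge1$ such that, for $x_1=j\le3$, the perturbed $j$th row of (9) holds whenever $(-1)^jy_2\ge Kt$. Put $\rho:=2\sqrt{Kt}$ and consider the nine decisions

$$
x=(j,\pm\rho/2,\rho)\quad(j=0,\dots,3),\qquad x=(4,1,\rho).
$$

At these points, $\ell=\ell_j+\gamma x_2$, where $\gamma$ is the coefficient of $x_2$ in $\ell$. The numbers $\ell_0,\dots,\ell_4$ are the values of one affine function at the points $(j,j^2+O(t))$ from (10).

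At each of the first eight decisions, (10) and $t=o(\rho)$ show that all upper-level rows hold, except possibly the $j$th row of (9). If one of these decisions is feasible, we are done. Otherwise,

$$
(-1)^j\ell_j+|\gamma|\rho/2\le Kt\qquad(j=0,\dots,3).\tag{11}
$$

The points $(j,j^2)$ with $j=1,2,3$ are affinely independent. Writing the perturbed points for $j=0$ and $j=4$ as affine combinations of those for $j=1,2,3$, we obtain

$$
\sum_{j=0}^3(-1)^j\mu_j\ell_j=0\quad\text{with }\mu=(1,3,3,1)+O(t),\qquad|\ell_4|=O\big(\max_{1\le j\le3}|\ell_j|\big).
$$

Summing (11) with the weights $\mu_j$ gives $|\gamma|\le2Kt/\rho=\rho/2$. Moreover, the numbers $(-1)^j\ell_j$, $j\le3$, are at most $Kt$ and have weighted sum zero. Hence, $|\ell_j|=O(t)$ for $j=0,\dots,4$. At the ninth decision, we get $|y_2|\le\rho/2+O(t)$. By (10), this decision is feasible. □

## 5. Pricing Problems

We turn to Problem (2), in which $a$, $b$, $e$, and the uncertain rows of $A$ and $D$ are perturbed. Here, $P_0=X\times Y$ with $X=\{x:Ax\ge a\}$ and $Y=\{y:Dy\ge b\}$. We write $q(x):=e+(x,0)$ for the follower's cost vector.

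Although $F$ is bilinear, the error bound (5) remains valid. The reason is the well-known linearization of the revenue by strong duality; see Labbé et al. (1998).

**Lemma 10.** *Suppose that (S) holds. For small $\varepsilon$, every $z\in\mathcal F_\varepsilon$ satisfies $\operatorname{dist}(z,\mathcal F_0)=O(\|\varepsilon\|)$ and (5).*

*Proof.* Let $z=(x,y)$, let $\lambda$ be a dual solution of the perturbed lower level, and put $I:=\operatorname{supp}\lambda$. Lemma 3 applied to $z^0$ gives $z'=(x',y')\in P_\varepsilon$ whose slacks in the uncertain rows are bounded away from zero. The sum

$$
\sum_{i\in L}\lambda_ig_i^\varepsilon(z')=q^\varepsilon(x)^\top(y'-y)
$$

is uniformly bounded and has non-negative terms. Thus, $\lambda_i=O(1)$ for $i\in J\cap L$. Since the other rows of $D$ are unchanged, $(z,\lambda)$ violates the linear system

$$
\bar z=(\bar x,\bar y)\in P^I,\qquad\bar\lambda\ge0,\qquad\bar\lambda_{L\setminus I}=0,\qquad D^\top\bar\lambda=q(\bar x)\tag{12}
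$$

by $O(\|\varepsilon\|)$. By Lemma 1(a) and (b), it is within distance $O(\|\varepsilon\|)$ of a solution $(\bar z,\bar\lambda)$. Every solution of (12) satisfies

$$
\bar z\in\mathcal F_0,\qquad F(\bar z)=e^\top\bar y-b^\top\bar\lambda.
$$

This proves the first claim.

Now append the linear inequality $e^\top\bar y-b^\top\bar\lambda\le v(0)$ to (12). All solutions of the extended system project into $\mathcal S(0)$. The point just found violates it by at most $\max\{0,F(z)-v(0)\}+O(\|\varepsilon\|)$. Hence, (5) follows as in Lemma 5. □

**Theorem 7.** *Let the standing assumption and (S) hold for Problem (2). The following statements are equivalent.*

(i) *$\mathcal S$ is calm at $0$.*

(ii) *$\mathcal S$ is outer semicontinuous at $0$.*

(iii) *Condition (P) holds.*

*Proof.* We already know that (i) implies (ii). Suppose that (ii) holds and replace $e$ by $(1-\tau)e$ with $\tau\in(0,1)$. For $x\in X$, a perturbed response $y$, and $y'\in T(x)$, we have

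$$
(1-\tau)e^\top(y-y')+x^\top(y_1-y_1')\le0\le e^\top(y-y')+x^\top(y_1-y_1').
$$

Subtracting $1-\tau$ times the right expression from the left one gives $\tau x^\top(y_1-y_1')\le0$. Thus, $F(x,y)\ge F(x,y')$, and the perturbed optimal value is at least $v^{\mathrm p}$. Letting $\tau\to0$ gives (iii).

Now suppose that (iii) holds. By Lemma 10, it suffices to prove (6). Take a minimizing sequence for $v^{\mathrm p}$. After passing to a subsequence, it converges to some $x^*\in X$, and all its members have the same response set $\Phi$, a face of $Y$. Then,

$$
\Phi\subseteq T(x^*),\qquad F(x^*,y)\le v(0)\quad\text{for all }y\in\Phi.
$$

Let $\hat x$ be a member of the subsequence and let $\Pi y$ be the point of $\Phi$ nearest to $y$. Since $T(\hat x)=\Phi$, Lemma 1(a) gives $\gamma>0$ with $q(\hat x)^\top(y-\Pi y)\ge\gamma\|y-\Pi y\|$ on $Y$. We also have $q(x^*)^\top(y-\Pi y)\ge0$ on $Y$. For $x_s:=(1-s)x^*+s\hat x$ with $s\in(0,1]$, it follows that

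$$
q(x_s)^\top(y-\Pi y)\ge s\gamma\|y-\Pi y\|\qquad\text{for all }y\in Y.
$$

Consequently, $T(\bar x)\subseteq\Phi$ whenever $\|\bar x-x_s\|<s\gamma$.

Let $\varepsilon\in\mathcal E\setminus\{0\}$ be small. By Lemma 3, there is $(x',y')\in\mathcal F_\varepsilon$ with $\|x'-x_s\|=O(\|\varepsilon\|)$. By Lemma 10, this point is within distance $O(\|\varepsilon\|)$ of some $(\bar x,\bar y)\in\mathcal F_0$. Thus, $\|\bar x-x_s\|\le K\|\varepsilon\|$ with $K>0$ independent of $s$. For $s=2K\|\varepsilon\|/\gamma$, we obtain $\bar y\in\Phi$ and

$$
v(\varepsilon)\le F(x',y')\le F(x^*,\bar y)+O(\|\varepsilon\|)\le v(0)+O(\|\varepsilon\|).\qquad\square
$$

In Example 9 of Lefebvre et al. (2026), one has $v(0)=-1$ and $v^{\mathrm p}=0$, because a lower bound on the price prevents the leader from breaking a tie. The folklore argument that a small discount breaks ties shows that this cannot happen if zero prices are feasible.

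**Corollary 2.** *Let the standing assumption and (S) hold for Problem (2), and suppose that $0\in X$. Then, $\mathcal S$ is calm at $0$.*

*Proof.* Let $(x^*,y^*)\in\mathcal S(0)$ and $\theta\in(0,1)$, so that $\theta x^*\in X$. For $y\in T(\theta x^*)$, we have

$$
q(\theta x^*)^\top(y-y^*)\le0\le q(x^*)^\top(y-y^*).
$$

Hence, $(x^*)^\top y_1\ge(x^*)^\top y_1^*$, i.e., $F(\theta x^*,y)\le\theta v(0)$. Letting $\theta\to1$ gives (P). □

For $J=\emptyset$, condition (S) is void. Bounded pricing problems that allow zero prices are thus calm under all perturbations of $a$, $b$, and $e$, including upper-level tightenings.

## 6. Conclusion

For bounded optimistic linear bilevel problems without coupling constraints, outer semicontinuity already implies calmness under the matrix and cost perturbations considered here. Under Slater's condition for the uncertain rows, calmness can be decided from the unperturbed problem, both in this class (Theorem 1) and for pricing problems (Theorem 7). Coupling constraints allow a third behavior between jumps and linear rates (Example 6), but only if the solution is not unique (Theorem 4).

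Several questions remain open. We have no explicit counterpart of Theorem 1(c) if (S) fails, and none for coupling constraints with non-unique responses. Moreover, Example 6 has a single uncertain row. We do not know whether its behavior can occur if all rows are uncertain.
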